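\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\US}{\textsc{Understudy}}

\title{Order-optimal packet latency on a 2-restrained channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study broadcasting on a synchronous multiple-access channel with $n$ stations, a global clock and acknowledgments. Packets are injected by a leaky-bucket adversary with rate $\rho<1$ and burstiness $b$. The channel is $k$-restrained if at most $k$ stations may be switched on in a round. Earlier high-throughput protocols for constant $k$ come with queue bounds that are at least quadratic in $n$.

We give a deterministic protocol with restraint $2$ whose packet latency and total queue size are $O(n/(1-\rho)+b)$. The protocol knows $n$, but not $\rho$ or $b$. It uses no control bits, collision detection or sender identifiers, and a station without packets never transmits. It relies on tables of polynomial size, which we obtain by the probabilistic method.

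For $n\ge4$ and $b\ge2$, we prove that this latency is optimal up to a constant factor in three settings. For $\rho\ge0.99$ it is optimal among all protocols, including randomized ones with no restraint, with collision detection and with arbitrary control messages. For each fixed $k\ge2$ it is optimal, at all rates, among deterministic $k$-restrained protocols. For each fixed $\rho$ it is optimal among deterministic unrestrained protocols that transmit only packets and have no collision detection.
\end{abstract}

\section{Introduction}

Protocols for a shared channel usually assume that all stations follow the channel all the time. This keeps coordination cheap, since one silent round tells everybody that the current sender has finished. It also makes the peak power of the system grow with the number of stations.

Hradovich, Klonowski and Kowalski~\cite{HKK} asked what is lost when at most $k$ stations may transmit or listen in a round. They showed that a constant $k$ need not reduce throughput. Their bounds on queues, however, are quadratic in the number $n$ of stations, and they give no bound on how long a packet waits. On an unrestrained channel, a simple token protocol has queues and latency $O(n/(1-\rho)+b)$~\cite{ACKR}. This leaves open whether the restraint has to be paid for in delay.

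\paragraph*{Our contribution}
We show that it does not. Our protocol \US{} is deterministic, keeps at most two stations switched on, and has latency and total queue size
\[
O\Big(\frac{n}{1-\rho}+b\Big)
\]
against every leaky-bucket adversary with $\rho<1$ (Theorem~\ref{thm:main}). It needs a global clock and the value of $n$. A transmitting station only has to learn whether it succeeded, and a listening station only whether somebody succeeded. Restraint $2$ is the smallest under which stations can interact at all. Table~\ref{tab:comp} compares the protocol with earlier ones.

We also prove matching lower bounds for $n\ge4$ and $b\ge2$ (Corollary~\ref{cor:tight}). The main one says that for $\rho\ge0.99$ every protocol has latency $\Omega(n/(1-\rho)+b)$. It allows all stations to be on, to detect collisions, to send arbitrary control messages and to use randomness, in which case it bounds the expected delay. At such rates, all these capabilities together improve on \US{} by at most a constant factor. Two simpler bounds cover all rates: one for deterministic protocols with fixed restraint, and one for deterministic protocols without control bits or collision detection at any fixed rate.

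The core of the upper bound is that $D$ packets, spread arbitrarily over the stations, can be delivered in $D+O(n)$ rounds. This is easy if stations can exchange long control messages, since they can then pass around prefix sums of their queue sizes. Here $O(n)$ wasted rounds allow only a constant number of signals per station, and an empty station cannot signal at all. Yet each sleeping station must find out when its turn comes. We let the stations poll the channel in a fixed order and keep a long job in reserve to fill the gaps between useful polls. The reserve forces the adversary to waste rounds only at times that have short descriptions, and a suitable polling order has few long gaps at such times.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lclll@{}}
\toprule
Protocol & Restraint & Uses & Queues & Latency\\
\midrule
OF-RRW \cite{ACKR} & $n$ & packets only & $\frac n{1-\rho}+b$ & $\frac n{1-\rho}+b$\\[3pt]
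12-O'clock, adaptive \cite{HKK} & 2 & $O(1)$ control bits & $n^2+b$ & not given\\[3pt]
12-O'clock, full-sensing \cite{HKK} & 3 & collision detection, IDs & $n^2+\frac n{1-\rho}+b$ & not given\\[3pt]
Count-Hop$^*$ \cite{CHJKK} & 2 & $O(\log n)$ control bits & as latency & $\frac{n^2+b}{1-\rho}$\\[3pt]
Adjust-Window$^*$ \cite{CHJKK} & 2 & packets only, relays & as latency & $\frac{n^3\log^2n+b}{1-\rho}$\\[3pt]
\US{} & 2 & packets only & $\frac n{1-\rho}+b$ & $\frac n{1-\rho}+b$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for $\rho<1$, up to constant factors. Starred protocols solve the harder routing problem, in which the destination of a packet must be switched on to receive it.}
\label{tab:comp}
\end{table}

\subsection{Previous and related work}

Deterministic broadcasting with queues under adversarial injection was introduced by Chlebus, Kowalski and Rokicki~\cite{CKR12}. The same authors~\cite{CKR09} achieved stability at rate $1$ with $O(n^2+b)$ queues and showed that bounded latency is impossible at that rate.

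Anantharamu, Chlebus, Kowalski and Rokicki~\cite{ACKR} studied latency without restraint. Their protocol OF-RRW has latency at most $2n/(1-\rho)+b(1+\rho)$, and we borrow from it the rule of serving old packets first. They conjectured that the latency of every protocol grows without bound as $\rho\to1$ for fixed, sufficiently large $n$ (Conjecture~2 there). Theorem~\ref{thm:lb} implies this for $n\ge4$ and $b\ge2$, with the optimal order of growth. An earlier impossibility result at rates below $1$ is due to Anantharamu and Chlebus~\cite{AC}, for channels with an unbounded supply of stations.

The closest work is~\cite{HKK}. Its adaptive protocol is stable even at rate $1$, and its queue bound is better than ours when $1-\rho=o(1/n)$. Its full-sensing protocol handles rates up to $1-1/n$, and can be tuned to any larger known rate below $1$. Chlebus, Hradovich, Jurdzi\'nski, Klonowski and Kowalski~\cite{CHJKK} studied routing under the same restraint, which they call an energy cap. Their protocol Count-Hop uses a fixed coordinator that sends control messages. Our results concern broadcasting and do not improve their bounds for routing.

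Conveying information by deliberate collisions is an established idea; see the echo procedure of Kowalski and Pelc~\cite{KP} and the full-sensing protocol of~\cite{HKK}. Garncarek, Jurdzi\'nski and Kowalski~\cite{GJK} obtained stability at all rates below $1$ from local feedback alone, with no restraint. We also use the concentrators of Pinsker~\cite{Pin}. Another line of work limits the number of channel accesses per packet, rather than per round, by means of randomization; see~\cite{BFGKY}.

\subsection{Organization of this paper}

Section~\ref{sec:model} defines the model. Section~\ref{sec:tables} provides the two combinatorial tables used by the protocol. Section~\ref{sec:protocol} describes and analyzes the protocol. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conc} lists open questions.

\section{Model}\label{sec:model}

We use the model of~\cite{HKK}. There are $n\ge2$ stations named $1,\dots,n$. We write $[m]=\{1,\dots,m\}$, and $\log$ is the binary logarithm.

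\begin{itemize}
\item Time consists of rounds $1,2,\dots$. Stations know $n$ and the round number.
\item A message holds at most one packet. A transmission \emph{succeeds} if it is the only one in its round. Its packet is then \emph{delivered} and leaves the system.
\item A transmitting station learns whether it succeeded, and listening stations hear a successful message. Without \emph{collision detection}, a collision sounds like silence.
\end{itemize}

\paragraph*{Channel restraint}
A station is either on or off, and it can transmit or listen only when on. When it switches off, it chooses the round in which it will next be on. The first such round is set before the execution. A protocol has \emph{restraint} $k$ if at most $k$ stations are on in each round of each execution.

\paragraph*{Packets arrival}
An adversary of type $(\rho,b)$, with $0<\rho<1$ and an integer $b\ge1$, injects at most $\rho|I|+b$ packets in every interval $I$ of rounds. It may inject into any station, whether on or off. A packet injected in round $t$ can be transmitted from round $t+1$ on.

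\paragraph*{Protocol families}
A \emph{general} protocol may attach any control bits to packets and may send messages without packets. In a \emph{plain} protocol, a message consists of one pending packet of the sender, possibly with the sender's name. Plain protocols are the full-sensing protocols of~\cite{HKK}. Our protocol is plain and never reads the messages it hears.

\paragraph*{Protocol quality measures}
A packet injected in round $t$ and delivered in round $t'$ has \emph{delay} $t'-t$. The \emph{latency} of a deterministic protocol is the supremum of the delay over all packets and all injection patterns of the given type. For a randomized protocol we take the supremum of the expected delay, with the pattern fixed in advance. A deterministic protocol with latency $L$ never stores more than $L$ packets, since all stored packets leave within $L$ rounds.

\section{Polling sequences and concentrators}\label{sec:tables}

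Waiting stations will occupy \emph{seats}, which are elements of $[m]$, and one seat will be polled at a time. For any polling order, the adversary can leave seats empty so as to create long gaps. The first lemma bounds the total length of any collection of gaps by $O(m)$ plus, roughly, the number of bits needed to locate them.

\begin{lemma}\label{lem:poll}
For every $m\ge2$ there is an infinite sequence $p_m(1),p_m(2),\dots$, formed by concatenating permutations of $[m]$, with the following property. Let $U\subseteq[m]$ with $|U|\ge m/4$. Let $E_1,\dots,E_s$ be consecutive nonempty intervals that partition an initial segment of the positive integers. Let $J_i\subseteq E_i$ be nonempty intervals with $p_m(t)\notin U$ for all $t\in J_i$. Then
\[
\sum_{i=1}^s|J_i|\le 5m+10\sum_{i=1}^s\log(2|E_i|).
\]
\end{lemma}

\begin{proof}
Choose the permutations independently and uniformly. Within one permutation, the values are sampled without replacement. Hence any $g$ fixed positions all avoid $U$ with probability at most $(3/4)^g\le2^{-2g/5}$.

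Fix $U$ and intervals that violate the inequality, and put $a_i=|E_i|$. The probability that all the $J_i$ avoid $U$ is at most $2^{-2m}\prod_i(2a_i)^{-4}$. There are at most $2^m$ sets $U$. The lengths $a_i$ determine the intervals $E_i$, and there are at most $a_i^2$ choices of $J_i$. So the probability that the property fails is at most
\[
2^{-m}\sum_{s\ge1}\Big(\sum_{a\ge1}\frac1{16a^2}\Big)^s<1. \qedhere
\]
\end{proof}

The second table lets us halve the number of seats by sending three bits to each occupant. It is a concentrator~\cite{Pin}, and we include the standard proof.

\begin{lemma}\label{lem:conc}
For every power of two $m\ge4$ there is a function $f_m:[m]\times[8]\to[m/2]$ with the following property. For every $S\subseteq[m]$ with $|S|\le m/4$ one can choose $i_x\in[8]$, for $x\in S$, so that the values $f_m(x,i_x)$ are distinct.
\end{lemma}

\begin{proof}
Choose the values of $f_m$ independently and uniformly. If the property fails then, by Hall's theorem, for some $1\le s\le m/4$ there are $s$ seats whose $8s$ values all lie in a set of size $s$. This has probability at most
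\[
\sum_{s=1}^{m/4}\binom ms\binom{m/2}s\Big(\frac{2s}m\Big)^{8s}
\le\sum_{s=1}^{m/4}\Big(2e^2\Big(\frac{2s}m\Big)^6\Big)^s
\le\sum_{s\ge1}4^{-s}<1. \qedhere
\]
\end{proof}

\section{The \US{} protocol}\label{sec:protocol}

\subsection{Protocol}

\textbf{High level description.}
The execution is a sequence of \emph{phases}. A phase collects the pending packets into a \emph{batch} and delivers them. One station holding a packet becomes the \emph{coordinator}. It keeps a packet until the end of the phase and uses it to cause collisions. The other stations with packets in the batch are \emph{workers}.

A worker sleeps in its seat and wakes up when that seat is polled. From there it can be called into a \emph{pool} of at most two workers, where it delivers its packets. Time is wasted when the pool is empty and the polled seats are vacant, and two rules limit this waste. First, when at most a quarter of the seats are occupied, the number of seats is halved. Second, of the two pool members, the one with more packets is held in \emph{reserve}, to transmit while the protocol looks for the next worker.

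\medskip\noindent
\textbf{Technical description.}
Rounds are grouped into \emph{cells} of $30$ rounds, and cells into \emph{frames} of $n$ cells. The coordinator and the workers are the \emph{members} of the batch. The \emph{load} of a member is the number of its undelivered batch packets. A member ignores packets injected after it joined, until it leaves the batch. Each worker is either \emph{waiting} in a seat or in the pool.

A cell has four roles, each filled by at most one station, which we call a \emph{party}.
\begin{itemize}
\item The \emph{carrier} and the \emph{spare} are the pool members. A nonempty pool always has a carrier.
\item The \emph{poller} is the waiting worker whose seat is polled in this cell.
\item The \emph{visitor} of the $i$-th cell of a frame is station $i$, unless it is a member when the cell begins. Its load is the content of its queue at the start of round $9$ of the cell.
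\end{itemize}
The coordinator \emph{jams} a round by transmitting in it while another station is certain to transmit. The rounds of a cell are used as follows.

\begin{description}
\item[Round 1.] The carrier may \emph{offer} the cell by transmitting. It does so only if its load is at least $30$. The coordinator listens.
\item[Round 2.] A carrier that offered transmits again. If the coordinator heard the offer, it may jam this round. If the round has a success, the cell is a \emph{data cell}, and the carrier transmits in all its remaining rounds. Otherwise it is a \emph{control cell}.
\item[Rounds 3--5.] The spare, the poller and the visitor listen, in one round each. They hear a success exactly when the cell is a data cell, and in that case they take no further part in it.
\item[Rounds 6--9 of a control cell.] The carrier, the spare, the poller and the visitor have one round each, in this order. A party is \emph{present} if its load is at least $6$ at the start of its round. It transmits if and only if it is present. The coordinator listens.
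\item[Rounds 10--29 of a control cell.] Each role has a block of five rounds. A party that is not present delivers its whole load in its block and, if it is a worker, leaves the batch. A present party transmits in the first four rounds of its block, and the coordinator jams some of them. The outcomes give the party a four-bit \emph{instruction}.
\item[Round 30 of a control cell.] This round is reserved for the coordinator.
\end{description}

We need thirteen instructions: \textsf{none} (no round is jammed), \textsf{wait}, \textsf{carrier}, \textsf{spare}, \textsf{trial}, and $\textsf{move}_1,\dots,\textsf{move}_8$. The instruction is \textsf{none} unless a rule below says otherwise. Stations are off in the rounds in which these rules give them no part.

\medskip\noindent
\textbf{Initialization of a phase.}
A frame that begins with no members is \emph{open}, and each open frame starts a phase. It has no carrier, so all its cells are control cells, and nobody jams in it.

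A present visitor that receives \textsf{none} joins the batch with its remaining load and becomes the coordinator at the end of the cell. The previous coordinator, if there is one, has heard it in round $9$. At the same moment that station becomes a waiting worker, with its own name as its seat. Thus the last station to join coordinates the batch. If nobody joins, the phase ends with the open frame.

In all later frames of the phase, the coordinator sends \textsf{wait} to every present visitor. Such a visitor does not join.

\medskip\noindent
\textbf{Stages.}
Let $N$ be the least power of two with $N\ge n$. The open frame is followed by stages $m=N,N/2,\dots,2$. At the start of stage $m$, the pool is empty and the workers have distinct seats in $[m]$.

The first $m$ cells of the stage poll the seats $1,\dots,m$ in order, and cell $m+t$ polls seat $p_m(t)$. The stage is thus divided into \emph{cycles} of $m$ cells, each of which polls every seat once. The stage has four steps.
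\begin{enumerate}
\item \emph{Census.} The first cycle consists of control cells. The coordinator learns from it which seats remain occupied.
\item \emph{Service.} This step consists of all subsequent cells that begin with more than $m/4$ waiting workers. Workers are called into the pool as described below.
\item \emph{Draining.} No more workers are called. The step lasts until the pool is empty and the current cycle is complete.
\item \emph{Reseating}, omitted for $m=2$. The coordinator applies Lemma~\ref{lem:conc} to the set of occupied seats. During one cycle of control cells it sends $\textsf{move}_{i_x}$ to the poller in seat $x$, if that poller is present. The poller takes seat $f_m(x,i_x)$ in stage $m/2$, which starts when this cycle ends.
\end{enumerate}
No worker remains after stage $2$.

\medskip\noindent
\textbf{Calls and trials.}
A service cell is a \emph{call} if, when it begins, the pool has at most one member, no trial is in progress, and the polled seat is occupied. The coordinator jams an offered cell exactly when it is a call, so every call is a control cell. If the poller of a call is present, it receives \textsf{trial}, enters the pool and becomes the carrier.

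The trial shows the coordinator roughly how large the new load is. Suppose that the new member $y$ has load $d$ at the end of the call, and let $w=\lfloor d/60\rfloor$. Then $y$ offers the next $w$ cells, which are data cells, and does not offer the cell after them. That cell is the \emph{closing cell}, and it is the last cell of the trial.

From round $1$ of the closing cell on, the coordinator knows $w$ and maintains the \emph{estimate}
\[
e(y)=30w-(\text{number of packets delivered by $y$ since the closing cell began}).
\]
Since $d-30w\ge30w$, the estimate never exceeds the load of $y$. A carrier that is not on trial offers a cell if and only if its load is at least $30$.

\medskip\noindent
\textbf{The reserve.}
After round $9$ of each control cell, the coordinator considers the present parties that were in the pool when the cell began. All of them have estimates, since the only control cell of a trial is its closing cell. If there are any such parties, it names one with the largest estimate as the \emph{reserve}. Otherwise there is no reserve.

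If the pool has a second member, old or just called, that member becomes the carrier and the reserve becomes the spare. If not, the reserve becomes the carrier. The instructions in the same cell announce these roles, which hold until the next control cell.

\medskip\noindent
\textbf{End of a phase.}
After stage $2$, the coordinator fills whole cells with its own packets as long as its load exceeds $30$. These count as data cells. All further cells of the phase are control cells. The coordinator delivers one packet in round $30$ of each of them until one packet remains. It delivers this last packet in the next round that ends a frame, and leaves the batch. The following frame is open.

\subsection{Analysis and bounds}

\begin{lemma}\label{lem:legal}
\US{} is a plain protocol with restraint $2$, and it can be executed without collision detection.
\end{lemma}

\begin{proof}
In rounds $1$ and $2$ of a cell, only the carrier and the coordinator are on. In each of rounds $3$--$5$, only one listening party and possibly the carrier are on. In the remaining rounds of a data cell only the carrier is on. In those of a control cell, only the coordinator and at most one party are on. The coordinator changes only at cell boundaries, so there is never more than one.

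Every station that has to transmit has a packet. An offering carrier has at least $30$. A present party has at least $6$ and delivers at most $5$ in rounds $6$--$29$. In particular, a new coordinator has a packet. It jams only round $2$ after an offer and the rounds of a party known to be present. Those rounds are collisions, so it keeps a packet until the end of the phase.

Every party learns the type of the cell, and so does the coordinator. Workers change roles or leave only in control cells, in which the coordinator hears whether they are present. From the census on, it therefore knows the occupied seats, the pool and the estimates. A present visitor receives \textsf{none} exactly in open frames.

A waiting worker needs to know only $m$, its seat and the first cell of the stage. It learns these for the first stage in the open frame, and for each later stage when it is reseated. A non-member wakes for its visitor cell whatever its queue contains. Hence a station always knows its next active round when it switches off. No rule distinguishes a collision from silence.
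\end{proof}

A data cell delivers a packet in every round, so it remains to count control cells. Fix a stage $m$. A service cell is \emph{idle} if it begins with an empty pool and polls a vacant seat. A cell is \emph{short} if its carrier is not on trial and has load less than $30$.

\begin{lemma}\label{lem:busy}
Every control cell that begins with a nonempty pool, and every non-idle control cell of the service step, is a call, a closing cell or a short cell. A worker called into the pool is the carrier of one closing cell and of at most $30$ short cells. The stage has at most $m$ calls, and it terminates.
\end{lemma}

\begin{proof}
A cell with a carrier is a control cell only if it is jammed or not offered. In the first case it is a call, and in the second it is closing or short. A non-idle service cell without a carrier is a call.

In a short cell the carrier either delivers a packet or leaves, and loads never increase. This gives the bound of $30$. In each call a waiting worker enters the pool or leaves the batch, so there are at most $m$ calls.

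There are finitely many data cells, because the batch is finite. A run of idle cells cannot contain a whole cycle, because some seat is occupied during service. Hence service and draining both end.
\end{proof}

Suppose that the service step is nonempty. Let $U$ be the set of seats occupied at the start of its last cell. Then $|U|>m/4$, and every seat of $U$ is occupied at the start of every service cell.

Cut the service step after each maximal run of idle cells. The pieces that end with such a run are called \emph{episodes}. They partition an initial segment of the step and contain all its idle cells. The pool is empty when an episode begins and when its idle run begins.

\begin{lemma}\label{lem:episode}
Suppose that an episode has $a$ cells, of which $q$ are calls. Let $g$ be the largest number of consecutive cells of the episode that poll seats outside $U$. Then the episode has at most $g$ idle cells, and
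\[
a\le80(q+1)^2g .
\]
\end{lemma}

\begin{proof}
Idle cells poll vacant seats, so the idle run has length at most $g$. In particular, $g\ge1$. By Lemma~\ref{lem:busy}, the episode has at most $32q$ other control cells.

Say that a data cell is \emph{solo} if its carrier is the reserve. Then the pool has one member and no trial is in progress. The cell is not a call, so it polls a vacant seat. A maximal run of solo cells therefore has length at most $g$. Roles change only in control cells, so each such run directly follows a non-idle control cell of the episode. There are thus at most $32qg$ solo cells.

At a cell boundary, put $R=\max\{0,e(z)\}$ if $z$ is the reserve, and $R=0$ if there is no reserve. We claim:
\begin{quote}
$(*)$ If a pool member $y$ has estimate $x$ at the start of a control cell, then $R\ge x-6$ at its end.
\end{quote}
Here the estimate of a worker at the start of its closing cell is $30w$.

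If $y$ leaves in this cell, then $x$ is at most its load, which is at most $5$, and $(*)$ holds because $R\ge0$. Otherwise $y$ delivers at most two packets by round $9$. The reserve named after round $9$ then has estimate at least $x-2$, and it delivers at most four more packets in the cell. This proves $(*)$.

Applying $(*)$ to the current reserve shows that $R$ drops by at most $6$ in a control cell. It drops by at most $30$ in a solo cell and does not change in any other data cell. Since $R=0$ when the idle run begins, throughout the episode
\[
R\le6\cdot32q+30\cdot32qg\le1152\,qg .
\]

Consider a worker that enters the pool in this episode with load $d$, and let $w=\lfloor d/60\rfloor$. Applying $(*)$ to its closing cell gives $30w\le1152\,qg+6$. Hence $d<60(w+1)\le2376\,qg$. At most $q$ workers enter the pool, and each data cell takes $30$ of their packets. So the episode has at most $80q^2g$ data cells, and
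\[
a\le32q+80q^2g+g\le80(q+1)^2g. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:idle}
Stage $m$ has at most $400m$ idle cells.
\end{lemma}

\begin{proof}
Let the episodes have parameters $a_i,q_i,g_i$ for $1\le i\le s$. We have $\sum_iq_i\le m$. Every episode after the first begins with a call, so $s\le m+1$.

The $t$-th service cell polls $p_m(t)$. We apply Lemma~\ref{lem:poll} to $U$ and the episodes, taking for $J_i$ a longest run of cells in episode $i$ that poll seats outside $U$. This gives
\[
\sum_ig_i\le5m+\sum_i10\log(2a_i).
\]
Lemma~\ref{lem:episode}, together with $\log(q_i+1)\le q_i$ and $10\log g_i\le g_i/2+35$, gives
\[
10\log(2a_i)\le10\log160+20q_i+10\log g_i\le109+20q_i+g_i/2 .
\]
Therefore $\frac12\sum_ig_i\le25m+109(m+1)\le200m$, as $m\ge2$. The number of idle cells is at most $\sum_ig_i$.
\end{proof}

\noindent
\textbf{Size of the tables.}
Any $2m-1$ consecutive terms of $p_m$ include every seat, so $g_i<2m$. Also $\sum_i(q_i+1)\le2m+1$. By Lemma~\ref{lem:episode}, all episodes lie within the first $160m(2m+1)^2$ service cells. This argument holds for any concatenation of permutations. The later permutations in $p_m$ can therefore be replaced by the identity without affecting Lemma~\ref{lem:idle}, and the tables have $O(n^3)$ entries in total.

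\begin{lemma}\label{lem:phase}
Every phase is finite, and its control cells take at most $V=54000\,n$ rounds. Every packet injected before a phase begins is delivered by its end.
\end{lemma}

\begin{proof}
The control cells of stage $m$ are the following:
\begin{itemize}
\item $m$ in the census;
\item at most $32m$ calls, closing cells and short cells, by Lemma~\ref{lem:busy};
\item at most $400m$ idle cells, by Lemma~\ref{lem:idle};
\item at most $m$ to complete a cycle after the pool is drained;
\item at most $m$ for reseating.
\end{itemize}
The values of $m$ sum to less than $4n$. The open frame adds $n$ control cells, and the end of the phase adds at most $n+30$. The total is at most $1800n$ cells of $30$ rounds each.

Every station is a visitor in the open frame. Each packet that it then holds is delivered at once or enters the batch. A member leaves only when its load is zero, and the phase ends only when all members have left.
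\end{proof}

In particular, $D$ packets placed arbitrarily before a phase, with no further injections, are delivered within $D+V$ rounds of its start.

\begin{theorem}\label{thm:main}
\US{} is a deterministic plain protocol with restraint $2$ that uses no collision detection and does not depend on $\rho$ or $b$. Against every adversary of type $(\rho,b)$ with $\rho<1$, its latency and the total number of stored packets are at most
\[
\frac{2V}{1-\rho}+60n+2b=O\Big(\frac n{1-\rho}+b\Big).
\]
\end{theorem}

\begin{proof}
Let phase $j\ge1$ start in round $T_j$ and last $\ell_j$ rounds. Put $T_0=T_1$ and $\ell_0=0$.

Each round of a data cell delivers a batch packet. By Lemma~\ref{lem:phase}, the batch packets of phases $i,\dots,j$ were injected in round $T_{i-1}$ or later. They were also injected before round $T_j+30n$, because the open frame of phase $j$ is over by then. Hence, for $1\le i\le j$,
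\[
\sum_{r=i}^j\ell_r\le(j-i+1)V+\rho\sum_{r=i-1}^{j-1}\ell_r+30n+b .
\]
Rearranging gives
\[
\ell_j\le V+\rho\ell_{i-1}+30n+b+\sum_{r=i}^{j-1}\big(V-(1-\rho)\ell_r\big).
\]
Take $i-1$ to be the largest index below $j$ with $\ell_{i-1}\le V/(1-\rho)$. It exists because $\ell_0=0$. Every term of the last sum is then negative, so
\[
\ell_j\le\frac V{1-\rho}+30n+b .
\]
A packet injected in phase $j$ is delivered by the end of phase $j+1$. This bounds the latency, and with it the number of stored packets. The remaining claims follow from Lemma~\ref{lem:legal} and the description of the protocol.
\end{proof}

\section{Limitations of protocols}\label{sec:lower}

The protocols in this section may depend on $\rho$ and $b$.

\begin{lemma}\label{lem:easy}
Every protocol has latency at least $(b+1)/2$. Every deterministic protocol with restraint $k$ has latency at least $n/k-1$.
\end{lemma}

\begin{proof}
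If $b$ packets are injected in one round, their average delay is at least $(b+1)/2$. Under restraint $k$, some station is off in all rounds before round $\lceil n/k\rceil$, whatever the injections. Inject a packet into it in round $1$.
\end{proof}

The next two proofs inject packets in pairs, with pair $j$ in round $t_j=\lceil2j/\rho\rceil$. An interval that contains $t_j$ and $t_{j'}$, for $j\le j'$, has more than $2(j'-j)/\rho$ rounds. So any selection of these pairs is permitted to an adversary of type $(\rho,2)$.

\subsection{General protocols at high rates}

We place two packets at two out of three stations. A parity argument shows that these stations cannot start to transmit without risking a wasted round.

\begin{theorem}\label{thm:lb}
Let $n\ge4$, $b\ge2$ and $0.99\le\rho<1$. Every general protocol, possibly randomized, unrestrained and with collision detection, has latency at least
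\[
\frac n{2200(1-\rho)} .
\]
\end{theorem}

\begin{proof}
Let the latency be $L<\infty$, and note that $L\ge1$. Form $r=\lfloor(n-1)/3\rfloor\ge n/6$ disjoint triples of stations, none containing station $n$. Put $h=\max\{r,\lceil4L\rceil\}$.

\emph{The injections.}
Divide the pairs into periods of $h$ consecutive pairs. For $i\le r$, the $i$-th pair of a period is a \emph{use} of triple $i$. We choose two stations of that triple, uniformly and independently of everything else, and give one packet to each. All other pairs go to station $n$. We consider the first $x$ periods, which contain $xr$ uses and end in round $T=t_{xh}$.

A use is \emph{spoiled} if its triple still holds an earlier packet when the use occurs. Consecutive uses of a triple are at least $2h$ rounds apart. A packet with delay $\delta$ therefore spoils at most $\delta/(2h)$ uses. The expected number of spoiled uses is at most
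\[
2xr\cdot\frac L{2h}\le\frac{xr}4 .
\]

\emph{Revealing the choices.}
Condition on the random bits of the protocol. An observer follows the execution, and the choice made in each use is \emph{hidden} from the observer until it is revealed.

A spoiled use is revealed immediately, together with any hidden use of the same triple. In a given round, call a hidden use \emph{live} if some station of its triple would transmit under at least one of the three choices. The observer reveals the live uses one at a time, in a fixed order. It stops when it knows of two transmitting stations in the whole system, or when no live use remains hidden.

The following three facts hold by induction on rounds.
\begin{enumerate}
\item The revealed choices determine the channel history. In each round, either a collision is certain or all transmitters are known.
\item A triple has at most one hidden use. If it has one, it holds exactly the two packets of that use. Indeed, such a use is not spoiled, and its triple has no success while the use is hidden.
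\item Given what the observer knows, the hidden choices are independent and uniform. Each decision to reveal a choice depends only on what was already revealed.
\end{enumerate}
By the first two facts, the action of a station in a triple with a hidden use depends only on what the observer knows and on whether that station was chosen.

\emph{Wasted rounds.}
Call a round \emph{void} if it delivers no packet. A live use has two properties.
\begin{enumerate}
\item[(A)] Under some choice, its triple contains a transmitter.
\item[(B)] Under some choice, the round is void if no station outside the triple transmits.
\end{enumerate}
Property (A) is the definition of a live use. For (B), suppose first that some station of the triple would transmit when not chosen. It then has no packet, so the choice that omits it makes the round void.

Otherwise, let $\alpha_u\in\{0,1\}$ indicate whether station $u$ of the triple transmits when chosen. The numbers of transmitters under the three choices are $\alpha_1+\alpha_2$, $\alpha_1+\alpha_3$ and $\alpha_2+\alpha_3$. Their sum is even, so they are not all equal to $1$. This proves (B).

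Consider a round that has a live use, and condition on all the other choices. If a station outside the triple transmits, then (A) gives a collision with probability at least $1/3$. If none does, then (B) makes the round void with probability at least $1/3$.

By (A), each live use revealed in the round shows a transmitter with probability at least $1/3$. So at most $6$ live uses are revealed in the round in expectation. Summing over rounds, the expected number of void rounds is at least $1/18$ times the expected number of uses revealed as live.

\emph{Counting.}
Each spoiled use causes at most two uses to be revealed by the rule for spoiled uses. At most $r$ uses are still hidden after round $T$. All the others are revealed as live, and their expected number is at least $xr/2-r$. The expected number of void rounds up to $T$ is thus at least $(x-2)r/36$.

By Markov's inequality, a packet injected in round $T-i$, for $i\ge1$, is undelivered after round $T$ with probability at most $L/i$. At most two packets are injected per round. Hence, in expectation, all but $O(L\log T)=o(x)$ of the $2xh$ packets are delivered by round $T$. It follows that
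\[
\frac{2xh}\rho+1\ \ge\ T\ \ge\ 2xh+\frac{(x-2)r}{36}-o(x).
\]
Letting $x\to\infty$ gives $h\ge\rho r/(72(1-\rho))$. For $\rho\ge0.99$ this exceeds $r$, so $h=\lceil4L\rceil\le5L$. We conclude that
\[
L\ge\frac{\rho r}{360(1-\rho)}\ge\frac n{2200(1-\rho)}. \qedhere
\]
\end{proof}

\subsection{Plain protocols at all rates}

The next bound is a dynamic counterpart of the lower bounds for selective families~\cite{CMS}. It uses the pigeonhole argument behind the Hamming bound for codes.

\begin{theorem}\label{thm:plain}
Let $b\ge2$ and $0<\rho<1$. Every deterministic plain protocol without collision detection, even an unrestrained one, has latency at least $\lfloor n/2^{\lceil2/\rho\rceil+1}\rfloor$.
\end{theorem}

\begin{proof}
Put $s=2^{\lceil2/\rho\rceil+1}$ and $G=\lfloor n/s\rfloor$, and assume that $G\ge1$. Form $G$ disjoint groups of $s$ stations. Let the latency be $L<\infty$, and put $T=t_G+L$.

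For a station $v$ in group $j$, let $x_v\in\{0,1\}^T$ mark the rounds in which $v$ transmits if it receives just one packet, in round $t_j$, and no transmission succeeds up to round $T$. This is well defined, because without collision detection all rounds with no success give the same feedback.

There are $s^G$ ways to select one station from each group. If $s^G>2^T$, then two different selections have the same sum of the vectors $x_v$ modulo $2$. In each group $j$ in which they differ, inject one packet into each of the two selected stations in round $t_j$. Stations without packets never transmit. By induction, every round up to $T$ has an even number of transmitters, and so none has a success. Some packet then has delay greater than $L$, a contradiction.

Hence $G(\lceil2/\rho\rceil+1)\le T\le G\lceil2/\rho\rceil+L$, which gives $L\ge G$.
\end{proof}

\begin{corollary}\label{cor:tight}
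Let $n\ge4$, $b\ge2$ and $0<\rho<1$. In each of the following settings the optimal latency is $\Theta(n/(1-\rho)+b)$, and \US{} attains this order with restraint $2$.
\begin{enumerate}
\item[(a)] All protocols, when $\rho\ge0.99$. The constants are absolute.
\item[(b)] Deterministic protocols with a fixed restraint $k\ge2$, at all rates. The constants depend only on $k$.
\item[(c)] Deterministic plain protocols without collision detection, with any restraint $k\ge2$, at a fixed rate. The constants depend only on $\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}, and the term $\Omega(b)$ comes from Lemma~\ref{lem:easy}. Part (a) then follows from Theorem~\ref{thm:lb}. Part (b) follows from (a) when $\rho\ge0.99$. For smaller $\rho$ we have $n/(1-\rho)\le100n$, and Lemma~\ref{lem:easy} gives latency at least $\max\{1,n/k-1\}\ge n/(2k)$. Part (c) follows in the same way from Theorem~\ref{thm:plain}.
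\end{proof}

\section{Conclusions and discussions}\label{sec:conc}

Under heavy load, two active stations with minimal feedback give the same order of latency as the best unrestricted protocol. Some condition on the load or the feedback is needed for such a statement. With collision detection and $\rho\le1/(2+\log n)$, an unrestrained protocol has latency $O(b\log n)$~\cite{ACKR}, while deterministic protocols with constant restraint need $\Omega(n)$. We have not determined the trade-off at such rates when $k$ grows with $n$.

Three further questions remain. Our constants are large, and we have not tried to optimize them or to evaluate the protocol experimentally. We do not know a deterministic polynomial-time construction of suitable polling sequences. Finally, the coordinator relies on listening, and it is open whether linear latency is possible under constant restraint when stations learn only the outcomes of their own transmissions.

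\end{document}
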